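# A Sharp Horizon Threshold for Multi-Step Value Iteration with Polynomial Critics: Optimal Control versus Nonzero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider critic-only multi-step value iteration for deterministic nonlinear games, where each Q-function is fitted by a polynomial through least squares or linear programming. Near an analytic stabilizing equilibrium, we ask when the fitted iteration converges for all large degrees and all polynomially conditioned data buffers. The answer is governed by the Lipschitz constant $L_m$ of the $m$-step closed loop in Chebyshev angle coordinates. In optimal control with horizon $H$, the iteration converges with an error exponentially small in the degree if $L_H<1$, and it can blow up if $L_H>1$. A horizon that does not grow with the basis therefore always suffices. In two-player games with mutual externalities, however weak, the criterion is $L_1<1$ for every $H$, so no horizon removes the instability. For a class of such games, a vanishing perturbation of ideal sampling already destabilizes the linearized iteration. Finally, we show that a fixed filter on the critic weights restores convergence for every horizon and any number of players, whenever the equilibrium attracts the exact iteration.

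**Index Terms.** Approximate dynamic programming, least squares, linear programming, nonzero-sum games, polynomial approximation, reinforcement learning.

## I. Introduction

Approximate dynamic programming computes feedback Nash equilibria (NE) of nonzero-sum games by fitting critics to data [2]. Multi-step value iteration (VI) [3] follows the current policies for $H$ steps before it consults the critic. Tanzanakis and Lygeros [1] carried this idea to games. Their MSQVI algorithm stores one polynomial Q-function per player and updates it by least squares (LS) or linear programming (LP). With the same basis, their simulations gave markedly better controllers for $H=3$ than for $H=1$.

The convergence proof in [1, Thm. 3] enlarges the basis at a fixed iteration, and only afterwards lets the iteration index grow. An implementation fixes the basis and keeps iterating. Fitting errors are then fed back, and fitted VI is known to diverge in examples [4], [5]. Two questions follow. Which horizon makes a rich polynomial critic safe? Does the horizon give the same protection in a game?

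Existing guarantees leave these questions open. The bounds of [6] assume a small inherent Bellman error and a concentrability condition. The multi-step results of [7], [8] use the discount $\gamma^H$ to dominate a constant that depends on the features and the sampling, such as the sup-norm of the fitting operator. The norm of any projection onto polynomials grows without bound with the degree, so the horizon required by this argument grows too. Recent work treats local convergence of policy iteration in linear-quadratic games [9], boundedness of sampled LPs [10], [11], and acceleration by rollout constraints [12]. To our knowledge, no degree-uniform criterion is known for the fitted nonlinear iteration.

This paper makes four contributions.

1. For optimal control we find the exact horizon threshold, apart from a borderline case. It depends only on the optimal closed loop and the sampled domain, and it is the same for LS and LP.
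2. For two-player games with mutual externalities we find the exact criterion as well. It does not involve the horizon.
3. We show that linear instability also occurs under well-conditioned sampling. In games it can occur under sampling that tends to the ideal Chebyshev law.
4. We give a filtered MSQVI algorithm that needs neither criterion.

We borrow several tools from approximation theory: weakly admissible meshes [13], the Baran–Dubiner metric [14], the discretization of holomorphically contracting composition operators [15], and explicit total-degree kernels [16]. The filter combines dealiasing [18] with a Gaussian-regularized sinc kernel [19].

Section II states the problem and Section III gives the threshold. Section IV treats well-conditioned sampling, Section V the filter, and Section VI an example. Section VII concludes, and the proofs are in the appendices.

**Notation.** $\mathcal P_k$ is the space of polynomials of total degree at most $k$ in $d$ variables, and $K=\dim\mathcal P_k$. $T_k$ is the Chebyshev polynomial, and $P_k$ truncates a Chebyshev series to $\mathcal P_k$. For functions, $\|\cdot\|$ is the supremum norm on the real domain. The spectral radius is $\operatorname{spr}$. "Analytic on a compact set" means holomorphic near it. The degree $k$ is always large. Positive constants $c,C$ may change from line to line, and do not depend on $k$, the iteration or the buffers.

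## II. Problem Statement

Consider $N\ge1$ players with dynamics $x_{t+1}=F(x_t,a_t)$, joint input $a=(a_1,\dots,a_N)$, stage costs $l=(l_1,\dots,l_N)$ and discount factor $\gamma\in(0,1)$. This covers the control-affine games of [1] with a fixed set-point. After scaling, $z=(x,a)$ ranges over $Z=[-1,1]^d$, where $d\ge2$. Policies are evaluated only on the set $X^+=F(Z)$ of successor states.

**Assumption 1.** $F$ and $l$ are analytic on $Z$. There are analytic functions $Q^\star$ on $Z$ and $\mu^\star$ on $X^+$ such that the closed loop $\Psi(z)=(F(z),\mu^\star(F(z)))$ has the following properties.

1. $\Psi(Z)\subset\operatorname{int}Z$ and $Q^\star=l+\gamma Q^\star\circ\Psi$.
2. For $x\in X^+$, $\mu_i^\star(x)$ is the only minimizer of $a_i\mapsto Q_i^\star(x,a_i,\mu^\star_{-i}(x))$, and the Hessian $W_i$ there is positive definite.
3. All orbits of $\Psi$ in $Z$ converge to a point $z^\star$, and $\operatorname{spr}D\Psi(z^\star)<1$.

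Thus $\mu^\star$ is a nondegenerate stabilizing feedback NE.

**Algorithm 1** (MSQVI [1] with horizon $H$). Given $(Q^0,\mu^{-1})$, repeat for $p=0,1,\dots$:

1. *Policy improvement:* $\mu_i^p(x)=\arg\min_{a_i}Q_i^p(x,a_i,\mu_{-i}^{p-1}(x))$.
2. *Rollout:* with $z_0=z$, $x_{m+1}=F(z_m)$ and $z_{m+1}=(x_{m+1},\mu^p(x_{m+1}))$, set
$$y^p(z)=\sum_{m=0}^{H-1}\gamma^ml(z_m)+\gamma^HQ^p(z_H).$$
3. *Policy evaluation:* set $Q^{p+1}=y^p$ in the exact iteration, and $Q_i^{p+1}=\Pi y_i^p\in\mathcal P_k$ in the fitted iteration.

### A. The exact iteration

Write $e=Q^p-Q^\star$, $u=\mu^{p-1}-\mu^\star$ and $v=\mu^p-\mu^\star$. Telescoping the Bellman equation gives
$$y^p(z)-Q^\star(z)=\gamma^He(z_H)+\sum_{m=1}^H\gamma^m\big[Q^\star(z_m)-Q^\star(x_m,\mu^\star(x_m))\big].\tag{1}$$
The linearization $\mathcal L:(e,u)\mapsto(e^+,v)$ of an exact step is therefore
$$v_j=(Ju)_j-W_j^{-1}\partial_{a_j}e_j,\qquad (Ju)_j=-W_j^{-1}\sum_{i\ne j}\partial^2_{a_ja_i}Q_j^\star\,u_i,$$
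$$e_i^+=\gamma^He_i\circ\Psi^H+\sum_{m=1}^H\gamma^m\sum_{j\ne i}(\partial_{a_j}Q_i^\star\cdot v_j)\circ\Psi^m,\tag{2}$$
with all derivatives taken on the graph of $\mu^\star$.

Let $c_{ij}\in\mathbb R^d$ equal $-W_j^{-1}\partial_{a_j}Q_i^\star$ in the $a_j$ coordinates and zero elsewhere. For $u=0$, equation (2) reads $e^+=\mathcal Ae$, where
$$(\mathcal Ae)_i=\gamma^He_i\circ\Psi^H+\sum_{m=1}^H\gamma^m\sum_{j\ne i}(c_{ij}\cdot\nabla e_j)\circ\Psi^m.\tag{3}$$

The equilibrium has *no externalities* if every $c_{ij}\circ\Psi$ vanishes identically. This holds in optimal control, in team problems and in two-player zero-sum games. It has *mutual externalities* if $N=2$ and neither $c_{12}\circ\Psi$ nor $c_{21}\circ\Psi$ vanishes identically.

**Definition 1.** The equilibrium is *attracting* for the horizon $H$ if $\operatorname{spr}J(x)<1$ on $X^+$, and $\mathcal L$ has no analytic eigenvector with $e\ne0$ and eigenvalue of modulus at least one.

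This linear stability condition makes the exact iteration converge locally (Lemma 1 in Appendix I). It always holds for $N=1$, since then $J=0$ and $\|e^+\|\le\gamma^H\|e\|$.

### B. The LS and LP implementations

A buffer consists of starting points $\zeta_1,\dots,\zeta_B\in Z$. Given a target $g$, the LS fit minimizes $\sum_n(q(\zeta_n)-g(\zeta_n))^2$ over $q\in\mathcal P_k$. The LP fit maximizes $\int q\,d\pi$ subject to $q(\zeta_n)\le g(\zeta_n)$ for all $n$, where $\pi$ is a probability measure.

**Definition 2.** A buffer is *$b$-admissible* if $B\le k^b$ and $\|q\|\le k^b\max_n|q(\zeta_n)|$ for all $q\in\mathcal P_k$. For LP we also require that $\pi$ agree on $\mathcal P_k$ with $\sum_n\pi_n\delta_{\zeta_n}$ for some weights $\pi_n\ge k^{-b}$.

This is a quantitative form of persistence of excitation. By Markov's inequality, polynomially many uniform samples satisfy it with high probability. The empirical measure is an admissible $\pi$, and the existence of nonnegative weights $\pi_n$ is necessary for the LP to be bounded [10].

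Both fits satisfy
$$\|\Pi g-g\|\le k^C\operatorname{dist}(g,\mathcal P_k).\tag{4}$$
To see this, let $q_0\in\mathcal P_k$ and $\epsilon=\|g-q_0\|$. For LS, $|\Pi g-q_0|\le\sqrt B\,\epsilon$ on the buffer. For LP, $q_0-\epsilon$ is feasible. The values of $\Pi g-q_0$ on the buffer are thus at most $\epsilon$ and have weighted mean at least $-\epsilon$, so their moduli are at most $2k^b\epsilon$. Admissibility now gives (4).

**Definition 3.** The fitted iteration is *reliable* if the following holds for every $b$ and all complex neighborhoods of $Z$ and $X^+$. There are $r_0,k_0,c,C>0$ and $\rho<1$ such that
$$\|Q^p-Q^\star\|+\|\mu^p-\mu^\star\|\le C(\rho^p+e^{-ck})\quad\text{for all }p\ge0\tag{5}$$
whenever $k\ge k_0$, all buffers are $b$-admissible, and the initial errors are holomorphic and bounded by $r_0$ on those neighborhoods. The buffers may vary with the player and the iteration.

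The basin, the rate and the horizon in this definition are all independent of the degree.

## III. The Horizon Threshold

Write $z=\cos\theta$ componentwise and set $\vartheta^m=\arccos\circ\Psi^m\circ\cos$. For $m\ge1$ this is an analytic map $\mathbb R^d\to(0,\pi)^d$. Define
$$L_{m,r}=\max_\theta\|\nabla\vartheta^m_r(\theta)\|_1=\max_{z\in Z}\frac{\sum_{j}\sqrt{1-z_j^2}\,|\partial_j\Psi_r^m(z)|}{\sqrt{1-\Psi^m_r(z)^2}},\qquad L_m=\max_rL_{m,r}.$$
Thus $L_m$ is the Lipschitz constant of $\vartheta^m$ in the maximum norm. It satisfies $L_{m+m'}\le L_mL_{m'}$, and it decays exponentially by Assumption 1.

**Theorem 1.** *Let Assumption 1 hold and let the equilibrium be attracting. The LS and LP iterations are reliable in each of the following cases:*

1. *there are no externalities and $L_H<1$;*
2. *$L_1<1$.*

*Proof.* See Appendix I. ∎

**Theorem 2.** *Let Assumption 1 hold, and suppose that either*

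1. *there are no externalities and $L_H>1$, or*
2. *there are mutual externalities, $L_1>1$, and $H\ge1$ is arbitrary.*

*Then there is $b$ such that, for every large $k$, some $b$-admissible buffer and some initialization $Q^0\in\mathcal P_k^N$, $\mu^{-1}=\mu^\star$ have the following properties. The error $Q^0-Q^\star$ is at most $e^{-ck}$ on a fixed complex neighborhood of $Z$. When all players use this buffer at every iteration, the LS and LP iterates coincide, and $\|Q^p-Q^\star\|\ge k$ for some $p\le Ck$.*

*Proof.* See Appendix II. ∎

**Corollary 1.** *Let Assumption 1 hold and let the equilibrium be attracting. The following statements apply to both LS and LP.*

1. *If there are no externalities and $L_H\ne1$, the iteration is reliable if and only if $L_H<1$. In optimal control, every sufficiently long horizon is therefore reliable.*
2. *If there are mutual externalities and $L_1\ne1$, the iteration is reliable if and only if $L_1<1$, whatever the horizon.*

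*Remark 1:* Equation (3) explains the difference. Composition with $\Psi^m$ raises the frequency of a polynomial by a factor of at most $L_m$. A player's own critic error enters the target only at the end of the rollout. If $L_H<1$, it is then almost a polynomial of degree $k$ again, and every admissible fit reproduces it. The opponent's critic error enters through the opponent's action after one step, and a longer rollout leaves this term in place.

## IV. Instability under Well-Conditioned Sampling

The conditioning of the buffers in Theorem 2 deteriorates polynomially with $k$. The linear instability does not depend on this.

Let starting points be drawn from $w(\theta)\,d\theta$, where $d\theta$ is normalized Lebesgue measure on $[0,\pi]^d$. The choice $w=1$ is the Chebyshev law. In the large-buffer limit, LS becomes the orthogonal projection $\Pi_w$ onto $\mathcal P_k$. Let $\mathcal L_w$ be the operator (2) with $e^+$ replaced by $\Pi_we^+$. It acts on polynomial $e$ and continuous $u$.

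**Theorem 3.** *Let Assumption 1 hold.*

1. *Suppose there are no externalities and $L_H>1$. For every $R$ there is $M$ such that, for every large $k$, some smooth density satisfies $M^{-1}\le w\le M$ and $\operatorname{spr}\mathcal L_w\ge R$.*
2. *Suppose there are mutual externalities, both inputs are scalar, and $L_{1,r}>1$ for both input coordinates $r$. For every $H$ and every large $k$, some smooth density satisfies*
$$\|w-1\|\le k^{-1/3},\qquad \operatorname{spr}\mathcal L_w\ge k^{1/3}.$$

*Proof.* See Appendix III. ∎

*Remark 2:* In the orthonormal Chebyshev basis, these densities satisfy the excitation condition of [1, Thm. 3] with a constant independent of the degree. Theorem 3 concerns the linearization at the equilibrium. Nonlinear blow-up is asserted only in Theorem 2.

## V. A Filtered MSQVI Algorithm

Let $G$ be a standard normal variable. For an integer $k'$, define a filter on Chebyshev series by
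$$S\Big(\sum_\alpha g_\alpha T_\alpha\Big)=\sum_{|\alpha|\le k'}g_\alpha T_\alpha\prod_{r=1}^d\mathbb P\Big(|\alpha_r+\sqrt{k'}\,G|\le\frac{k'}{2d}\Big),\tag{6}$$
where $T_\alpha(z)=\prod_rT_{\alpha_r}(z_r)$.

**Algorithm 2** (filtered MSQVI). Run Algorithm 1 with the evaluation step $Q_i^{p+1}=S\,\Pi y_i^p$, where $\Pi$ is the LS or LP fit of degree $k$.

**Theorem 4.** *Let Assumption 1 hold, and let the equilibrium be attracting for the chosen $H\ge1$. There is $C_0$, depending only on $\Psi$, such that for $\sqrt k\le k'\le k/C_0$ Algorithm 2 is reliable, with $e^{-ck'}$ in place of $e^{-ck}$ in (5).*

*Proof.* See Appendix IV. ∎

*Remark 3:* The filter multiplies each weight by a precomputed number, so the algorithm remains critic-only. The choice $k'=\lfloor k/\log k\rfloor$ needs no knowledge of the system.

## VI. An Example with Two Opposing Inputs

On $Z=[-1,1]^3$, consider
$$x^+=0.9x^3+\varepsilon(a_1-a_2),\qquad l_1=x^2+a_1^2+Ra_2^2,\qquad l_2=x^2+Ra_1^2+a_2^2,$$
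where $R>0$ and $\gamma\in(0,1)$ are fixed and $\varepsilon>0$ is small. Put $f(x)=0.9x^3$, let $f^t$ be its iterates, and set $V=\sum_{t\ge0}\gamma^t(f^t)^2$.

*The equilibrium.* For $\varepsilon=0$ we have $\mu^\star=0$, $Q_i^\star=l_i+\gamma V\circ f$, $J=0$ and no externalities. Lemma 1 with $H=1$ and the implicit function theorem give an equilibrium satisfying Assumption 1 for small $\varepsilon$.

This equilibrium is attracting for every $H$. Indeed, the closed loop contracts the tubes $\Omega_t$ of Appendix I. The eigenvalue equation therefore continues any analytic eigenvector with $|\lambda|\ge1$ to a fixed tube $\Omega_s$. There $J$ and the coefficients $\partial_{a_j}Q_i^\star$ in (2) are $O(\varepsilon)$, so $|\lambda|\,\|e\|_{\Omega_s}\le(\gamma+O(\varepsilon))\|e\|_{\Omega_s}$ uniformly in $H$. Hence $e=0$.

*The constants.* With $D=3^m$ and $A=0.9^{(D-1)/2}$, we have $f^m(x)=Ax^D$. At $\varepsilon=0$,
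$$t_D\le L_m\le \frac{t_D}{\sqrt{1-A^2}},\qquad t_D=A\sqrt D\,(1-1/D)^{(D-1)/2}.$$
This gives $L_1>1.03$, $L_2>1.22$ and $L_3,L_4,L_5<0.84$. These bounds persist for small $\varepsilon$. Submultiplicativity then gives $L_m<1$ for all $m\ge3$.

*The dichotomy.* If $R=1$, the players form a team, and LS and LP are reliable exactly when $H\ge3$. If $R\ne1$, the first-order conditions give
$$\varepsilon^{-1}(\partial_{a_j}Q_i^\star)\circ\Psi\to\pm\gamma(R-1)V'\circ f^2\not\equiv0\qquad(i\ne j)$$
as $\varepsilon\to0$. The externalities are then mutual, and no horizon is reliable, however close $R$ is to one. Algorithm 2 is reliable in both cases for every $H$.

*Nearly ideal sampling.* Let $R\ne1$ and restrict the inputs to $|a_i|\le\gamma\varepsilon V'(f^2(1))/1.8$. The smaller box contains $\Psi(Z)$ in its interior, so the equilibrium is unchanged and remains attracting. After rescaling, the input components of $\Psi$ tend to $\pm0.9U(x)$, where $U=V'\circ f^2/V'(f^2(1))$.

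The Taylor series of $U$ has nonnegative coefficients and starts at $x^9$, so $0\le U(x)\le x^9$ on $[0,1]$. As the state angle moves from $0$ to $1/2$, each input angle therefore moves by at least $\arccos(0.9\cos^9\tfrac12)-\arccos0.9>0.83$ in the limit. Hence Theorem 3, part 2, applies for small $\varepsilon$.

## VII. Conclusion

A finite rollout makes polynomial critics of all large degrees safe in optimal control, and the required length can be read off the closed loop. Mutual externalities remove this protection. A filter on the critic weights restores it, for both LS and LP.

Our convergence results are local and concern analytic, stabilizing, interior equilibria. The negative results exhibit bad sampling schemes and do not assert that a prescribed grid fails. The borderline $L_m=1$, the threshold for other externality patterns, and persistently varying references remain open.

## Appendix I. Proof of Theorem 1

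### A. Preliminaries

Let $E_t=\{\cos(\theta+i\omega):\|\omega\|_\infty<t\}$ and $E_0=Z$. A function $g$ holomorphic on $E_t$ has Chebyshev coefficients at most $2^de^{-t|\alpha|}\|g\|_{E_t}$, and $|T_\alpha|\le e^{t|\alpha|}$ on $E_t$. Together with Markov's inequality, this gives, for $0\le s<t$ and $q\in\mathcal P_k$,
$$\|g-P_kg\|_{E_s}\le k^Ce^{-(t-s)k}\|g\|_{E_t},\qquad \|q\|_{E_t}\le k^Ce^{tk}\|q\|,\qquad\|q\|_{C^2}\le Ck^4\|q\|.\tag{7}$$

Choose $m_*$ and $\kappa\in(0,1)$ with $L_{m_*}\le\kappa^{m_*}$. With $\vartheta^0$ the identity, define
$$|\omega|_\theta=\sum_{m=0}^{m_*-1}\kappa^{-m}\|D\vartheta^m(\theta)\omega\|_\infty,\qquad\Omega_s=\{\cos(\theta+i\omega):|\omega|_\theta<s\}.$$
Then $E_{s/C_0}\subset\Omega_s\subset E_s$ for a constant $C_0$. Shifting the index in the sum shows that
$$|D\vartheta^1(\theta)\omega|_{\vartheta^1(\theta)}\le\kappa|\omega|_\theta.$$

Put $s'=\kappa^{-1/2}s$. By Taylor's formula, $\Psi(\Omega_{s'})$ is relatively compact in $\Omega_s$ for small $s$. Let $\mathcal X$ be a small neighborhood of $\overline{F(\Omega_{s'})}$ over which the graph of $\mu^\star$ is relatively compact in $\Omega_s$. Let $\mathcal B$ be the Banach space of pairs $(Q,\mu)$ that are bounded and holomorphic on $\Omega_s$ and $\mathcal X$ respectively.

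**Lemma 1.** *For small $s$, an exact step is a holomorphic map from a ball about $(Q^\star,\mu^\star)$ in $\mathcal B$ into $\mathcal B$. Its critic component is holomorphic and uniformly bounded on $\Omega_{s'}$. If the equilibrium is attracting, this map is a local strict contraction in an equivalent norm.*

*Proof.* The implicit function theorem solves the first-order conditions holomorphically on $\mathcal X$. By item 2 of Assumption 1, the solution is the global minimizer for real data and $x\in X^+$. Rollouts that start in $\Omega_{s'}$ lie in $\Omega_s$ from the first step on. This proves the first two claims.

By Montel's theorem, the derivative $\mathcal L$ is a compact perturbation of $(e,u)\mapsto(0,Ju)$. The latter has spectral radius below one for small $s$. Any spectral value with $|\lambda|\ge1$ is thus an eigenvalue. Definition 1 forces $e=0$ for its eigenvector, and then $Ju=\lambda u$ forces $u=0$. Hence $\operatorname{spr}\mathcal L<1$, which gives the contraction. ∎

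Suppose that an evaluation rule $\tilde\Pi$ satisfies
$$\|\tilde\Pi g-g\|_{\Omega_s}\le\epsilon\|g\|_{\Omega_{s'}}\tag{8}$$
with $\epsilon$ small. Its iterates are then $O(\epsilon)$ perturbations of a contraction. Started in a small ball, they remain within $C(\rho^p+\epsilon)$ of the equilibrium. We always take $s$ so small that $\Omega_s$ and $\mathcal X$ lie in the neighborhoods of Definition 3.

### B. Case 2

Take $m_*=1$, so that $\Omega_s=E_s$. Write $\Pi g-g=(\Pi g-P_kg)+(P_kg-g)$. Equations (4) and (7) give (8) with $\epsilon=k^Ce^{-(s'-s)k}$.

### C. Case 1

We follow the exact orbit for $\sqrt k$ steps, after which the nonlinear terms are negligible.

Let $(\bar Q^p,\bar\mu^{p-1})$ be the exact iterates from the same initialization. By Lemma 1 they converge geometrically. They are also uniformly Lipschitz, and $\|\bar Q^p-P_k\bar Q^p\|_{C^2}\le e^{-ck}$. Set
$$\Delta_p=\|Q^p-\bar Q^p\|_{C^2}+\|\mu^{p-1}-\bar\mu^{p-1}\|.$$
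While $\Delta_p$ is small, the improved policies, the rollouts and the targets of the two iterations differ by at most $C\Delta_p$. By (4) and (7), $\Delta_{p+1}\le k^C(\Delta_p+e^{-ck})$. Since $\Delta_0=0$, we get $\Delta_p\le e^{-ck/2}$ for $p\le p_0=\lceil\sqrt k\rceil$. This proves (5) up to time $p_0$, when the errors are smaller than every inverse power of $k$.

Since $L_H<1$, there are $t>t'>0$ with $\Psi^H(E_t)\subset E_{t'}$. By (7),
$$\operatorname{dist}(q\circ\Psi^H,\mathcal P_k)\le e^{-ck}\|q\|\qquad(q\in\mathcal P_k).\tag{9}$$
Write $e_p=Q^p-Q^\star$ and $v_p=\mu^p-\mu^\star$. Without externalities, $\partial_aQ^\star$ vanishes on the graph of $\mu^\star$, so (1) gives
$$y^p=Q^\star+\gamma^He_p\circ\Psi^H+O\big(\|v_p\|^2+\|e_p\|_{C^1}\|v_p\|\big).$$
For $p\ge1$, $e_p$ is within $e^{-ck}$ of $\mathcal P_k^N$ in $C^2$. Choose a norm $\|\cdot\|_*$, equivalent to the supremum norm, in which $J$ is a strict contraction. As long as $\|e_p\|+\|v_{p-1}\|\le k^{-C}$, equations (4), (7) and (9) give
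$$\|e_{p+1}\|\le\gamma^H\|e_p\|+k^C(\|e_p\|+\|v_p\|)^2+e^{-ck},$$
$$\|v_p\|_*\le\rho_1\|v_{p-1}\|_*+k^C\|e_p\|+e^{-ck},$$
with $\rho_1<1$. Hence $Y_p=\|e_p\|+k^{-C-1}\|v_{p-1}\|_*$ satisfies
$$Y_{p+1}\le\rho_2Y_p+k^{C'}Y_p^2+Ce^{-ck},\qquad\rho_2<1.$$
Induction from $p_0$ gives $Y_p\le C(\rho^p+e^{-ck})$. Recovering $\|v_p\|$ costs a power of $k$. Since $p\ge\sqrt k$, this is absorbed by increasing $\rho<1$ and decreasing $c$. ∎

## Appendix II. Proof of Theorem 2

We place all but one of the data points on the zero set of a polynomial $q$, and the last point close to that set. The fit then turns a small residual into a large multiple of $q$. The dynamics turn that multiple back into a residual.

**Lemma 2.** *If $m<m'$ and $\vartheta_r^{m'}\mp\vartheta_r^m$ is constant, then both functions are constant.*

*Proof.* Let $\varphi=\vartheta_r^m-\arccos z_r^\star$. Evaluating the constant at the fixed point gives $\varphi\circ\vartheta^{m'-m}=\pm\varphi$. Iterating this identity and using the convergence of orbits gives $\varphi=0$. ∎

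**Step 1: the polynomial.** Let $m_0=H$ in case 1 and $m_0=1$ in case 2. Choose $r$ with $L_{m_0,r}>1$ and write $\varphi_m=\vartheta_r^m$. There is a nonempty open set of $(\theta_0,\omega)\in(0,\pi)^d\times\mathbb R^d$ on which
$$\nabla\varphi_{m_0}(\theta_0)\cdot\omega>\|\omega\|_\infty.\tag{10}$$
Put $z_0=\cos\theta_0$ and $h=D\cos(\theta_0)\,\omega$.

In case 1, consider the vector $\Psi^H(z_0)-z_0$. In case 2, consider the vectors $c_{ij}(\Psi^m(z_0))$ for those $i\ne j$ and $m\le H$ with $c_{ij}\circ\Psi^m\not\equiv0$. By analyticity, Lemma 2 and $d\ge2$, a generic choice of $(\theta_0,\omega)$ ensures that:

- these vectors are nonzero and not parallel to $h$;
- $h_r\ne0$;
- the numbers $|\nabla\varphi_m(\theta_0)\cdot\omega|$ are distinct for the nonconstant $\varphi_m$ with $m\le H$.

Choose an affine function $\ell$ that vanishes on the line $z_0+th$ and whose gradient is orthogonal to none of these vectors. Set
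$$q(z)=T_{k-1}(z_r)\,\ell(z),\qquad\Sigma=\{z\in Z:q(z)=0\}.$$

**Step 2: interpolation on $\Sigma$.** We claim that
$$\min_{\beta\in\mathbb R}\|g-\beta q\|\le Ck\|g\|_\Sigma\qquad(g\in\mathcal P_k).\tag{11}$$
Division in $z_r$ gives $g=T_{k-1}(z_r)\ell_1+g_1$, where $\ell_1$ is affine and $g_1$ has degree at most $k-2$ in $z_r$. Interpolation at the zeros of $T_{k-1}$ gives $\|g_1\|\le Ck\|g\|_\Sigma$. Hence $|T_{k-1}(z_r)\ell_1|\le Ck\|g\|_\Sigma$ on $Z\cap\{\ell=0\}$.

This hyperplane meets $\operatorname{int}Z$, and $z_r$ is nonconstant on it. It therefore contains $d$ points of $Z$ with $|T_{k-1}(z_r)|=1$ that are affinely independent uniformly in $k$. Thus $\ell_1$ is within $Ck\|g\|_\Sigma$ of a multiple of $\ell$, which proves (11).

By (11), $\mathcal P_k|_\Sigma$ has dimension $K-1$. Choose $\zeta_1,\dots,\zeta_{K-1}\in\Sigma$ to maximize the modulus of its Vandermonde determinant. The corresponding Lagrange functions are bounded by one on $\Sigma$. By (11) they extend to elements of $\mathcal P_k$ bounded by $Ck$. They define an interpolation operator $I_0$ with $\|I_0\|\le k^C$. Put $\mathcal Rg=g-I_0g$.

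**Step 3: the residuals are not small.** Let $g_{ij}$ be the $i$th component of $\mathcal Ae$ when $e_j=q$ and all other components of $e$ vanish. The relevant functions are $g_{11}$ in case 1, and $g_{12},g_{21}$ in case 2.

Restrict a relevant $\mathcal Rg_{ij}$ to a short fixed segment of the line around $z_0$. It is a sum of polynomially many terms $A(t)e^{i\Phi(t)}$. Each derivative of $A$ is $O(k^C)$, with $C$ independent of the order, and each derivative of $\Phi$ is $O(k)$. There are two kinds of terms.

- The terms of the polynomial $I_0g_{ij}$ have $|\Phi'(0)|\le k\|\omega\|_\infty$.
- The terms of $g_{ij}$ have $\Phi=\pm(k-1)\varphi_m$. By (3), $\operatorname{Re}A$ equals $\frac12\gamma^H\ell\circ\Psi^H$ in case 1 and $\frac12\gamma^m(c_{ij}\circ\Psi^m)\cdot\nabla\ell$ in case 2.

By (10) and Step 1, one term has $\Phi'$ exceeding that of every other term by at least $ck$, and this term has $|A|\ge c$. In case 2 the same is then true of the product $\mathcal Rg_{12}\,\mathcal Rg_{21}$.

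Integrate $\mathcal Rg_{11}$, or this product, against $\chi\bar Ae^{-i\Phi}$, where $Ae^{i\Phi}$ is its fastest term and $\chi\ge0$ is a fixed bump function. That term contributes at least $c$. Repeated integration by parts makes all other contributions smaller than every inverse power of $k$. So at some point of the segment, every relevant $|\mathcal Rg_{ij}|$ is at least $k^{-C}$.

These functions have Lipschitz constants at most $k^C$. The lower bound therefore persists, up to a factor of two, on a ball of radius $\delta=k^{-C}\le k^{-2}$ about that point.

**Step 4: the buffer.** The polynomial $q$ vanishes at the center of this ball. Since the zeros of $T_{k-1}$ are simple, $|q|$ exceeds $c\delta^2$ somewhere in it. So for any sufficiently large $C_2$, the ball contains a point $\zeta_K$ with $|q(\zeta_K)|=\eta:=k^{-C_2}$. Interpolation at $\zeta_1,\dots,\zeta_K$ is given by
$$Ig=I_0g+q\,\mathcal Rg(\zeta_K)/q(\zeta_K).\tag{12}$$
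Its norm is polynomial in $k$, so the buffer is admissible. Both LS and LP, with $\pi$ the empirical measure, return $Ig$.

Let $M=\operatorname{sign}(q(\zeta_K))\,(\mathcal Rg_{ij}(\zeta_K))_{ij}$. In case 1, $M$ is a multiple of the identity. In case 2 its diagonal entries are equal, and a diagonal change of coordinates with condition number at most $k^C$ gives its off-diagonal entries equal moduli. We work in these coordinates. In both cases $M$ is normal and $\operatorname{spr}M\ge k^{-C}$. There is a real unit vector $\hat\beta$ with $|M^p\hat\beta|=(\operatorname{spr}M)^p$ for all $p$.

**Step 5: the nonlinear iteration.** Fix $c_0>0$ with $\|Q^\star-P_kQ^\star\|_{C^2}\le e^{-c_0k}$. Start from $Q^0=P_kQ^\star+\tau\hat\beta q$ and $\mu^{-1}=\mu^\star$. Since $I$ reproduces $\mathcal P_k$, (12) gives $Q^p=P_kQ^\star+\beta_pq+r_p$, with $r_0=0$ and
$$\beta_{p+1}=\mathcal R(y^p-P_kQ^\star)(\zeta_K)/q(\zeta_K),\qquad r_{p+1}=I_0(y^p-P_kQ^\star).$$

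Let $\|\cdot\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant, and let $\Delta=\|e\|_{C^2}+\|u\|_{\rm Lip}$ be small. By the implicit function theorem and (1), an exact step has $\|v\|_{\rm Lip}\le C\Delta$, and it differs from its linearization by at most $C\Delta^2$ in the supremum norm.

Put $b_p=\|r_p\|+\|\mu^{p-1}-\mu^\star\|_{\rm Lip}+e^{-c_0k}$. Using (7), whenever $|\beta_p|+b_p\le k^{-C_1}$ we obtain
$$|\eta\beta_{p+1}-M\beta_p|\le k^{C_1}(b_p+|\beta_p|^2),\qquad b_{p+1}\le k^{C_1}(|\beta_p|+b_p).\tag{13}$$
The exponent $C_1$ does not depend on $C_2$. Enlarge it so that $\operatorname{spr}M\ge k^{-C_1}$ and $k^{C_1}$ bounds the coordinate change and its inverse.

Set $\sigma=k^{-2C_1-3}$ and $\Lambda=\operatorname{spr}M/\eta$. Fix $C_2$ so large that $\sigma\Lambda\ge k^{C_1+2}$. Let $p_1$ be the least integer with $\tau:=\sigma\Lambda^{-p_1}\le e^{-c_0k/2}$. Then $p_1\le Ck$ and $b_0\le\sigma\tau$.

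If $b_p\le\sigma|\beta_p|$ and $|\beta_p|\le2\sigma$, then (13) gives
$$|\beta_{p+1}-\eta^{-1}M\beta_p|\le3k^{-3}\Lambda|\beta_p|,\qquad b_{p+1}\le2k^{C_1}|\beta_p|.$$
The relative errors add up to $o(1)$ over $Ck$ steps. Induction therefore gives $|\beta_p|=(1+o(1))\tau\Lambda^p$ and $b_p\le\sigma|\beta_p|$ for all $p\le p_1+1$.

In particular $|\beta_{p_1+1}|\ge k^{C_1+2}/2$. Since $\|q\|\ge c$, it follows that $\|Q^{p_1+1}-Q^\star\|\ge k$. Finally, (7) shows that the initial error is exponentially small on $E_t$ for a fixed small $t$. ∎

## Appendix III. Proof of Theorem 3

**Step 1: perturbations that preserve the Gram matrix.** Let $w_0$ be a positive weight and $\mathcal K_k$ the reproducing kernel of $\mathcal P_k$ in $L^2(w_0\,d\theta)$. Normalizing a weight does not affect its projection. Let $\xi$ be a complex function with $|\xi|\le w_0/2$ and $\int q\,\xi\,d\theta=0$ for all $q\in\mathcal P_{2k}$. The weights $w_\tau=w_0+\operatorname{Re}(e^{i\tau}\xi)$ then share one Gram matrix, so
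$$\Pi_{w_\tau}=\Pi_{w_0}+\tfrac12(e^{i\tau}B_\xi+e^{-i\tau}B_{\bar\xi}),\qquad B_\xi g=\int\mathcal K_k(\cdot,z)\,g(z)\,\xi(z)\,d\theta.$$
The $n$th Fourier coefficient of $\tau\mapsto\mathcal L_{w_\tau}^n$ is the $n$th power of the coefficient of $e^{i\tau}$ in $\mathcal L_{w_\tau}$. On pairs $(e,0)$ it acts as $(B_\xi\mathcal A/2)^n$. If $\operatorname{spr}\mathcal L_{w_\tau}<R$ for all $\tau$, compactness gives $\|\mathcal L_{w_\tau}^n\|=O(R^n)$ uniformly in $\tau$. Hence
$$\sup_\tau\operatorname{spr}\mathcal L_{w_\tau}\ge\tfrac12\operatorname{spr}(B_\xi\mathcal A).\tag{14}$$

**Step 2: the kernel.** Take $w_0=\prod_r|h_r(e^{i\theta_r})|^{-2}$, where each $h_r$ is a real polynomial with no zeros in the closed unit disc. By the Bernstein–Szegő formula [17, Thm. 2.6], the orthonormal polynomial of degree $j>\deg h_r$ in coordinate $r$ is
$$p_{r,j}(\cos\theta)=\sqrt2\operatorname{Re}\big(e^{ij\theta}h_r(e^{-i\theta})\big).$$
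For $y=\cos\phi$ and $z'=\cos\theta'$,
$$\sum_k\mathcal K_k(y,z')t^k=\frac1{1-t}\prod_rG_r(t),\qquad G_r(t)=\sum_jp_{r,j}(y_r)p_{r,j}(z_r')t^j.$$
This is a rational function of $t$. Its poles lie among $1$ and the points $e^{-i(\sigma\phi_r+\sigma'\theta_r')}$ with $\sigma,\sigma'=\pm1$. Where these points are distinct, partial fractions give, for large $k$,
$$\mathcal K_k(y,z')=A_0+\sum_{r,\sigma,\sigma'}A_{r\sigma\sigma'}\,e^{ik(\sigma\phi_r+\sigma'\theta_r')}.\tag{15}$$
The amplitudes are analytic in $(y,z')$ and independent of $k$. With $\psi=\sigma\phi_r+\sigma'\theta'_r$,
$$A_{r\sigma\sigma'}=\frac{h_r(e^{-i\sigma\phi_r})\,h_r(e^{-i\sigma'\theta_r'})}{2(1-e^{-i\psi})}\prod_{j\ne r}G_j(e^{-i\psi}).\tag{16}$$
If $h_j=1$, summing the series gives
$$G_j(e^{-i\psi})=\frac{i\sin\psi\,(\cos\psi-y_jz_j')}{(\cos\psi-\cos(\phi_j-\theta_j'))(\cos\psi-\cos(\phi_j+\theta_j'))}.$$

Now let $y=\Psi^m(z)$, with $z'$ either independent of $z$ or equal to it. The angles $\phi_r$ stay in $(0,\pi)$ while $\theta'$ ranges over $\mathbb R^d$, so no two poles coincide identically. Also, $\cos\psi$ attains the value one, whereas $|y_jz_j'|<1$. By analyticity, (15) therefore holds at generic points, and for $w_0=1$ the amplitudes (16) are nonzero there. All centers below are chosen generically in this sense.

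**Step 3: modulations and traces.** Suppose $\varphi=\vartheta_r^m$ has $\|\nabla\varphi(\theta_0)\|_1>1$. For any coordinate $r'$, some sign $\varsigma$ gives $\|\nabla(\varphi+\varsigma\theta_{r'})\|_1>2$ near $\theta_0$. For a smooth $\chi$ supported there, set
$$\xi_0=\chi\,e^{-ik(\varphi+\varsigma\theta_{r'})},\qquad\xi=\xi_0-P_{2k}\xi_0.\tag{17}$$
Then $\xi$ annihilates $\mathcal P_{2k}$. Integration by parts shows that $\xi-\xi_0$ is smaller than every inverse power of $k$.

Let $\mathcal M(z,z')$ be the $N\times N$ kernel obtained by applying $\mathcal A$ to $\mathcal K_k(\cdot,z')$ and evaluating at $z$. It is polynomially bounded in $k$, and
$$\operatorname{tr}(B_\xi\mathcal A)^n=\int\operatorname{tr}\big[\mathcal M(z_1,z_2)\cdots\mathcal M(z_n,z_1)\big]\prod_{j=1}^n\xi(z_j)\,d\theta_j.\tag{18}$$
For fixed $n$ we may replace $\xi$ by $\xi_0$ and insert (15). The phase of each resulting term is a sum of analytic functions of the separate variables $z_j$. By the Riemann–Lebesgue lemma, a term with fixed amplitude tends to zero unless each of these functions is constant.

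The $\vartheta^m$ are bounded on $\mathbb R^d$. So in a surviving term, the linear phase $\varsigma\theta_{r'}$ of $\xi_0(z_j)$ must be cancelled by the factor $\mathcal M(z_{j-1},z_j)$. This fixes the coordinate and the sign $\sigma'$ selected from (15) in that factor.

**Step 4: part 1.** The players decouple in $\mathcal A$, so consider one of them. Choose $r$ with $L_{H,r}>1$. Use (17) with $\varphi=\vartheta_r^H$ and $r'=r$. Take $h_j=1$ for $j\ne r$, and
$$h_r(t)=(2\pm t)^D,\qquad\chi=\frac{R'\chi_0}{h_r(e^{-i\varphi})\,h_r(e^{-i\varsigma\theta_r})},$$
where $\chi_0$ is a bump function with $0\le\chi_0\le1$.

At a generic center $\varphi\ne\theta_r$. Choose the sign so that $|2\pm e^{i\varphi}|>|2\pm e^{i\theta_r}|$ on the support of $\chi_0$. For any $R'$, a large fixed $D$ then ensures $|\chi|\le w_0/4$.

In (18), only the term that uses $A_{r,+,\varsigma}$ in every factor survives. The factors $h_r$ in (16) cancel those in $\chi$. Thus
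$$\operatorname{tr}(B_\xi\mathcal A)^n\to\operatorname{tr}(R'\mathcal T)^n,$$
where $\mathcal T$ has kernel $A_{r,+,\varsigma}(\Psi^Hz,z')\chi_0(z')$, computed with $w_0=1$. In particular $\mathcal T$ does not depend on $R'$ or $D$. If the support of $\chi_0$ is small, the amplitude is close to a nonzero constant. Then $\operatorname{tr}\mathcal T^3\ne0$, and so
$$\limsup_n|\operatorname{tr}\mathcal T^n|^{1/n}=\operatorname{spr}\mathcal T>0.$$

The nonzero eigenvalues of $B_\xi\mathcal A$ are those of the kernel $|\xi(z)|^{1/2}\mathcal M(z,z')\,\xi(z')|\xi(z')|^{-1/2}$. By (15), its Hilbert–Schmidt norm is bounded in $k$. Weyl's inequality then gives
$$|\operatorname{tr}(B_\xi\mathcal A)^n|\le C\operatorname{spr}(B_\xi\mathcal A)^{n-2},$$
with $C$ independent of $n$. Letting $k\to\infty$ and then $n\to\infty$ yields $\liminf_k\operatorname{spr}(B_\xi\mathcal A)\ge R'\operatorname{spr}\mathcal T$. Choose $R'$ large and apply (14).

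**Step 5: part 2.** Take $w_0=1$, and let $r_1,r_2$ be the two input coordinates. Let $\xi$ be the sum of two modulations (17), with nonnegative bumps bounded by one and with
$$(\varphi,r')=(\vartheta^1_{r_1},r_2)\qquad\text{and}\qquad(\varphi,r')=(\vartheta^1_{r_2},r_1).$$
Choose centers at which $c_{12}\circ\Psi$ and $c_{21}\circ\Psi$ are nonzero.

By (3) and (15), the terms of order $k$ in $\mathcal M$ arise when $\partial_{a_j}$ falls on an exponential in coordinate $r_j$. Such terms occupy the matrix entry $(3-j,j)$. In a contribution of order $k^n$ to (18), the coordinates $r_1$ and $r_2$ must therefore alternate. By Step 3 the two modulations alternate as well. Lemma 2 then forces $m=1$ and $\sigma=+1$ in every factor.

For $n=4d$, exactly two terms survive, and they are equal by cyclic symmetry. Their amplitudes are nonzero at the centers. For small supports, $k^{-n}\operatorname{tr}(B_\xi\mathcal A)^n$ thus has a nonzero limit. Since $B_\xi\mathcal A$ has $2K=O(k^d)$ eigenvalues, $\operatorname{spr}(B_\xi\mathcal A)\ge ck^{3/4}$. Apply (14) to $k^{-1/3}\xi/3$. ∎

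## Appendix IV. Proof of Theorem 4

We verify (8) for $S\Pi$ with $\epsilon=e^{-ck'}$. Let $\|g\|_{\Omega_{s'}}\le1$. Since $E_{s'/C_0}\subset\Omega_{s'}$ and $\Omega_s\subset E_s$, equations (4) and (7) give
$$\|S(\Pi g-g)\|_{\Omega_s}\le k^Ce^{sk'-s'k/C_0}\le e^{-ck'}.$$
It remains to bound $Sg-g$ on $\Omega_s$.

For $|\alpha|>k'$, the product in (6) is at most $e^{-|\alpha|/(8d^2)}$. If $s$ is small, we may therefore drop the restriction $|\alpha|\le k'$ at a cost of $e^{-ck'}$. In angle coordinates, the unrestricted filter is convolution over $\mathbb R^d$ with $\prod_r\Gamma(t_r)$, where
$$\Gamma(t)=\frac{\sin(k't/2d)}{\pi t}\,e^{-k't^2/2}.$$

Put $\tilde g=g\circ\cos$ and fix a point $\theta+i\omega$ with $|\omega|_\theta<s$. Choose $\eta>0$, independent of $s$ and $\theta$, such that $|\cdot|_{\theta'}\le\kappa^{-1/4}|\cdot|_\theta$ whenever $\|\theta'-\theta\|_\infty\le2\eta$.

Deform the domain of integration to $\{\theta'+i\chi(\theta')\omega\}$. Here $0\le\chi\le1$ is smooth, equals one within distance $\eta$ of $\theta$, and vanishes beyond distance $2\eta$. The deformation stays in the tube where $\tilde g$ is holomorphic, so it does not change the integral.

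The region $\|\theta'-\theta\|_\infty\ge\eta$ contributes at most $k^Ce^{Csk'-k'\eta^2/2}$. This is at most $e^{-ck'}$ once $s$ is small relative to $\eta^2$. What remains is
$$\int_{[-\eta,\eta]^d}\prod_r\Gamma(t_r)\,\tilde g(\theta+i\omega-t)\,dt.$$
The last factor is holomorphic and bounded by one for $\|\operatorname{Re}t\|_\infty\le\eta$ and $\|\operatorname{Im}t\|_\infty\le\delta$, where $\delta$ is a small multiple of $s$.

Treat one variable at a time. Move the path to $\operatorname{Im}t_r=-\delta$ and split the sine into two exponentials. Then move the path for $e^{ik't_r/2d}$ to $\operatorname{Im}t_r=\delta$. The residue at zero evaluates the last factor at $t_r=0$. The horizontal sides contribute $O(e^{-k'\delta/2d+k'\delta^2/2})$, and the vertical sides contribute $O(e^{-k'(\eta^2-\delta^2)/2})$. Integrating over the other variables costs only a power of $k$.

The integral is therefore $\tilde g(\theta+i\omega)+O(e^{-ck'})$. This proves (8), and Lemma 1 completes the proof. ∎
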